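# One Plane Is Enough: Planar Velocimetry Determines Three-Dimensional Viscous Flow in Generic Vessels

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed methods infer three-dimensional velocity and pressure from two velocity components measured in one plane. However, existing error bounds either require volumetric data or assume that the planar data are sufficient. We prove that, for a generic vessel wall, these data determine the flow. Two time-analytic Navier–Stokes flows with the same in-plane velocity on a patch of a cross-section coincide throughout the vessel. The result holds at every Reynolds number, for moving walls, and simultaneously for all planes that cut the wall transversally. It requires no knowledge of the inflow, the outflow or the initial state. For steady Stokes flow between nowhere-analytic walls, the criterion is explicit: uniqueness fails exactly when the vessel is mirror-symmetric about the measurement plane. As a consequence, bounded physics-informed reconstructions whose losses vanish converge to the true flow in generic vessels.

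## 1. Introduction

Flows inside living tissue are rarely observed in three dimensions. Two-photon microscopy records tracer motion in one focal plane, and artificial intelligence velocimetry combines these tracks with the flow equations and the wall geometry to infer flow rates, pressures and shear stresses [2,3]. Similar reconstructions are being developed for other planar measurements [4]. The inflow and outflow are unknown, so the equations have infinitely many solutions, and the method depends on the planar data selecting one of them.

Toscano, Chai and Karniadakis [1] recently examined this issue for perivascular flow. They regarded the out-of-plane variation as undetermined and added a smoothness penalty. They then proved a finite-dimensional error bound, assuming that the data control every mode the penalty misses. This leaves open whether the measurements determine the flow.

Unique continuation theory does not answer this question. Its uniqueness and stability theorems use the velocity on an open subset of the fluid, or velocity and stress on a surface [5,6], and error bounds for physics-informed inverse solvers build on such theorems [7]. Lions and Zuazua [8] obtained generic uniqueness for the Stokes system from partial observations, also on an open set. Optimal recovery [9] finds the best estimate compatible with given measurements, without deciding whether they identify the solution. A planar measurement supplies only two scalar functions on a surface, and locally these leave an infinite-dimensional family of flows undetected. We know of no earlier uniqueness theorem for this measurement.

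Here we show that the wall supplies the missing information. A Stokes flow that is invisible in the plane obeys a partial reflection law, which forces analyticity on parts of the wall. A non-analytic wall therefore exposes it. The reflection law is linear, but a blow-up at the line where the plane meets the wall carries the argument to the unsteady Navier–Stokes equations.

## 2. Results

### 2.1 One plane determines the flow in a generic vessel

For fixed constants $\sigma,\rho\ge0$, consider

$$\sigma\,\partial_tu+\rho\,(u\cdot\nabla)u-\Delta u+\nabla p=0,\qquad \operatorname{div}u=0. \tag{1}$$

This includes the Navier–Stokes equations and the unsteady and quasi-steady Stokes equations.

Only one patch of the wall needs to be known. Write $x=(x',x_3)$, and let $D$ be the unit disc. The patch is the graph

$$x_3=H(x',t)=h(x')+m(x',t),\qquad x'\in D.$$

The fluid lies above it, and $u=b(x',t)$ on it. The displacement $m$ and wall velocity $b$ are fixed functions, real-analytic near $\overline D\times[-1,1]$. For example, $b=(\partial_tm)e_3$ describes a pulsating no-slip wall. The shape $h$ ranges over the Fréchet space $C^\infty(\overline D)$.

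Let $(v,q)$ denote $(u,p)$ in the flattened coordinates $Y=(x',x_3-H(x',t))$. Let $B_r^+(a')$ be the upper half-ball of radius $r\le1-|a'|$ about $(a',0)$. A solution of (1) and the wall condition is an **$(r,N)$-flow at $a'$** if

$$\sup_{|t|\le r}\|\partial_t^j(v,q)\|_{C^{5/2}\times C^{3/2}(B_r^+(a'))}\le N^{j+1}j!\qquad(j\ge0). \tag{2}$$

Here and below, $C^\mu$ with noninteger $\mu$ is a Hölder space.

Fix a wall point $a=(a',H(a',0))$ with $a'\in D$. A **vessel** is any connected open set $Q\subset\mathbb R^3\times\mathbb R$ that coincides near $(a,0)$ with the region above the patch. A **flow in $Q$** is a solution of (1) that is real-analytic in $Q$ and is an $(r,N)$-flow at $a'$ for some $r,N$. The substantive assumption is analyticity in time, since interior spatial analyticity follows from it (Lemma 4). Steady flows that are smooth up to the wall qualify.

For a plane $\Pi$ with unit normal $e$, write $u_\Pi=u-(u\cdot e)e$ for the in-plane velocity. If $\Pi$ cuts the wall transversally at $a$, exactly one connected component of $Q\cap(\Pi\times\mathbb R)$ reaches $(a,0)$. An **observation patch** is any nonempty relatively open subset of that component.

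**Theorem 1 (Generic identifiability).** *There is a residual, hence dense, set $\mathcal G\subset C^\infty(\overline D)$ with the following property. Let $h\in\mathcal G$, let $a$ be any point of the wall patch at $t=0$, and let $\Pi$ be any plane through $a$ other than the tangent plane. If two flows in a vessel $Q$ satisfy $u^1_\Pi=u^2_\Pi$ on an observation patch, then*

$$u^1=u^2\quad\text{and}\quad\nabla p^1=\nabla p^2\quad\text{throughout }Q.$$

The set $\mathcal G$ depends only on $\sigma,\rho,m,b$. The flows need not be small or close to each other, and the observation patch may be arbitrarily small in space and time.

### 2.2 Between rough walls, mirror symmetry is the only obstruction

For steady Stokes flow, the genericity condition can be made explicit. Let $z$ be the signed distance to $\Pi$, let $\omega\subset\Pi$ be an open disc, and let $f_\pm\in C^3(\overline\omega)$ be positive. Consider the fluid column

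$$\Omega=\{(y,z):y\in\omega,\ -f_-(y)<z<f_+(y)\}.$$

Call a steady Stokes flow in $\Omega$ **invisible** if it is $C^2$ up to the two graphs, vanishes on them, and satisfies $u_\Pi=0$ on a nonempty open subset of $\omega$. Nothing is prescribed on the sides of the column. By linearity, planar data determine the flow exactly when zero is the only invisible flow.

**Theorem 2 (Mirror criterion).** *If a nonzero invisible flow exists, then $\min(f_+,f_-)$ is real-analytic on a dense open subset of $\{f_+\ne f_-\}$. If $f_+\equiv f_-$, a nonzero invisible flow exists. In particular, when $f_+$ and $f_-$ are nowhere analytic, planar data determine the flow if and only if $f_+\not\equiv f_-$.*

For quasi-steady flow with moving walls, the theorem applies at each instant and needs no regularity in time.

### 2.3 The geometric hypotheses cannot be dropped

Suppose the vessel and its wall velocity are symmetric under the reflection $\mathcal R$ in $\Pi=\{z=0\}$. Then $u^*(x)=\mathcal Ru(\mathcal Rx)$ solves (1) whenever $u$ does, and both have the same planar data.

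Asymmetry alone is not sufficient. For $f_+=1$ and $f_-=2$, the flow $(0,e^{\pi y_1}\sin\pi z,0)$ is invisible.

A flat rigid wall also defeats every transversal plane. Place the origin on the contact line. Let $X$ be the direction of that line, $\nu$ the wall normal, and $\delta=x\cdot\nu$. Then

$$u=z\delta X,\qquad p=2(e\cdot\nu)\,x\cdot X$$

solves (1) and vanishes on both the wall and the plane.

### 2.4 Identifiability makes physics-informed reconstruction consistent

In the notation of [1], the regularization term in their perivascular error bound is at least $2\gamma_R^{-1}\|RVq^\dagger\|^2$ for every penalty weight. That bound therefore does not give convergence to a general true flow. Theorem 1 does, with an a priori bound in place of the coercivity assumption.

**Corollary 3 (Consistency).** *In the setting of Theorem 1, let $(u,p)$ be a flow, and let $(u_i,p_i)$ be arbitrary fields on $Q$. Suppose they satisfy (2) at $a'$, and the analogous bounds in the variables $(x,t)$ near each point of $Q$, with radii and constants independent of $i$. Suppose that the residuals of (1) and of the wall condition, and the error $(u_i-u)_\Pi$ on an observation patch, tend to zero in $L^2$. Then $u_i\to u$ and $\nabla p_i\to\nabla p$ locally uniformly in $Q$. The wall shear stresses converge near $(a,0)$.*

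## 3. Discussion

For generic walls and time-analytic flows, exact planar data leave no out-of-plane motion undetermined. Regularization is then needed only to control errors. Theorem 2 also suggests avoiding a symmetry plane of the vessel when choosing where to image, because that choice loses the antisymmetric part of a Stokes flow entirely.

Several ingredients have precedents. The representation in Lemma 5 is of Papkovich–Neuber type. Deducing boundary analyticity from invisibility follows Williams's work on the Pompeiu problem and its use in scattering [10–12]. Detecting a field through a boundary singularity is related to corner scattering [13], and irrational angles play a similar role for nodal planes in [14]. Lemma 7 uses the polynomial approximation method of [15]. Analyticity up to the boundary for globally posed Navier–Stokes problems goes back to Komatsu [16], and we prove the local version we need. What we add is the reflection law for in-plane data and its transfer to the nonlinear problem.

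The results have limitations. The residual set in Theorem 1 is not explicit, and we do not show that it has full measure. The wall patch must be known exactly, and Corollary 3 gives no rate. Since arbitrarily small roughness can restore uniqueness, the reconstruction may be very poorly conditioned. Quantitative stability and flows that are merely smooth in time remain open.

## 4. Methods

### 4.1 Quoted results

Besides classical facts about harmonic and analytic functions, we use three results.

**(Q1) Stokes estimates [17,18].** On a bounded smooth domain, the problem $-\Delta w+\nabla q=f$, $\operatorname{div}w=g$, with zero boundary velocity, has a solution bounded in $H^2\times H^1$ by $\|f\|_{L^2}+\|g\|_{H^1}$ whenever $\int g=0$. The corresponding local higher-order estimates hold. For noninteger $\mu>2$, data $f\in C^{\mu-2}$, $g\in C^{\mu-1}$ and a $C^\mu$ wall and wall velocity give $(w,q)\in C^\mu\times C^{\mu-1}$ on smaller sets.

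**(Q2) Analytic regularity [19, §§6.7–6.8].** Classical Hölder solutions of analytic nonlinear systems that are elliptic in the Douglis–Nirenberg sense are analytic in the interior. They are analytic up to an analytic boundary carrying analytic complementing conditions. The Stokes system with Dirichlet conditions is elliptic and complementing in every dimension.

**(Q3) Free boundaries [20].** Let $U$ be $C^2$ up to a $C^1$ surface $\Gamma$ with normal $\nu$, and solve an analytic second-order elliptic equation on one side. Suppose $U=0$ and $G(x,\nabla U)=0$ on $\Gamma$, with $G(x,\xi)$ analytic. If $\partial_\nu U\ne0$ and $\nu\cdot\nabla_\xi G\ne0$ at a point, then $\Gamma$ is analytic near that point.

### 4.2 Regularity of flows

We also allow $(r,N)$-flows over shapes of finite smoothness. Throughout, $k\ge3$ is an integer and $\kappa=k+\frac12$.

**Lemma 4.** *Consider an $(r,N)$-flow over $h\in C^\kappa$.*

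*(a) It is analytic in $(x,t)$ away from the wall. If $h$ is analytic, $(v,q)$ is analytic up to $Y_3=0$.*

*(b) Each $\partial_t^j(v,q)$ is bounded in $C^\kappa\times C^{\kappa-1}(B^+_{3r/4}(a'))$ for $|t|\le r$, in terms of $j,k,r,N$ and $\|h\|_{C^\kappa}$. Where $h$ is a smooth function plus a function of $x_1$ alone, every $\partial_2^i\partial_t^j(v,q)$ is locally bounded in the same space.*

### 4.3 Reflection of invisible flows

In this subsection, a Stokes flow is a solution of $\Delta u=\nabla p$, $\operatorname{div}u=0$.

**Lemma 5 (Partial reflection).** *Let $\Omega$ be an open set that contains the perpendicular segment from each of its points to $\Pi$. Let $u$ be a Stokes flow in $\Omega$ with $u_\Pi=0$ on $\Omega\cap\Pi$. Then*

$$u=z\nabla\phi-\phi e+K=z^2\nabla(\phi/z)+K, \tag{3}$$

*where $\phi$ is harmonic in $\Omega$, and $K$ extends harmonically to the union of $\Omega$ and its mirror image. The second expression holds where $z\neq0$.*

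**Lemma 6 (Half-space rigidity).** *Let $\Sigma=\{x\cdot\nu=0\}$, and let $\Pi$ be a plane through the origin whose angle with $\Sigma$ is an irrational multiple of $\pi$.*

*(a) If $P\ne0$ is a polynomial Stokes flow with $P=0$ on $\Sigma$ and $P_\Pi=0$ on $\Pi$, then $\partial_\nu P\not\equiv0$ on $\Sigma$.*

*(b) Let $S$ be a Stokes flow in $\{x\cdot\nu>0\}$, continuous up to $\Sigma$, with $S_\Pi=0$ on $\Pi$. Suppose $S=\ell_+^\kappa\tau$ on $\Sigma$. Here $\tau$ is a polynomial vector field, and $\ell$ is a nonzero linear function on $\Sigma$ whose zero line is not contained in $\Pi$. Then $\tau=0$.*

### 4.4 A ridge exposes the difference of two flows

For a function near the origin of a half-space, let $\langle f\rangle_\varepsilon$ be its root mean square on the half-ball of radius $\varepsilon$. Write $f=O_l(\varepsilon^\gamma)$ if

$$\langle\nabla^if\rangle_\varepsilon\le C\varepsilon^{\gamma-i}\qquad(0\le i\le l)$$

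for all small $\varepsilon$, and abbreviate $O_0$ to $O$. Write $f\in E_l^\gamma$ if $f$ is a polynomial of degree less than $\gamma$ plus $O_l(\varepsilon^\gamma)$.

**Lemma 7 (Pointwise expansion).** *Let $\gamma>2$ be a noninteger. Suppose $(w,q)\in H^2\times H^1$ solves $-\Delta w+\nabla q=f$, $\operatorname{div}w=g$ in a half-ball, with $w=0$ on the flat boundary. If $f\in E_0^{\gamma-2}$ and $g\in E_1^{\gamma-1}$, then $w\in E_2^\gamma$ and $q\in E_1^{\gamma-1}$. The resulting bounds depend only on $\gamma$ and the bounds in the hypotheses.*

**Proposition 8 (Ridge detection).** *Suppose that near a wall point $o$ at $t=0$,*

$$H(x',t)=A(x',t)+\eta(x_1-c)_+^\kappa,\qquad\eta\ne0,$$

*with $A$ analytic. Suppose $\Pi$ crosses the ridge $\{x_1=c\}$ transversally at $o$, and meets the wall there at an irrational multiple of $\pi$. If two $(r,N)$-flows at $o'$ have the same in-plane velocity on $\Pi$ near $(o,0)$, then all $(Y,t)$-derivatives of $v^1-v^2$ of order at most $k$ vanish at the corresponding point.*

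Theorem 1 follows by placing small ridges on an analytic wall, where a nonzero difference of flows can vanish only to finite order. All proofs are in the Appendix.

## Appendix A. Proofs

In flattened coordinates, the physical derivatives become

$$\nabla^H=\nabla-(\partial_1H,\partial_2H,0)\,\partial_3,\qquad\Delta^H=\nabla^H\cdot\nabla^H,\qquad\partial_t^H=\partial_t-(\partial_tH)\partial_3.$$

### A.1 Proof of Lemma 4

*Part (a).* Suppose first that $h$ is analytic, and fix a boundary point $(Y_0,t_0)$. By (2), $(v,q)$ extends holomorphically to complex times $t+is$ near $t_0$, with values in $C^{5/2}\times C^{3/2}$. The equations persist under this extension.

Choose a smooth subdomain of the half-ball whose boundary is flat near $Y_0$. Let $\Delta^0$ denote $\Delta^H$ at time $t_0$. Solve $\Delta^0V_4=\partial_tq$ there with zero boundary values, and put $V_5=iV_4$. Both functions are holomorphic in $t+is$ with values in $C^{5/2}$.

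Holomorphic functions satisfy $\partial_s=i\partial_t$ and are annihilated by $\Lambda=\partial_t^2+\partial_s^2$. Hence

$$\begin{aligned}
(\Delta^H+\Lambda)v-\nabla^Hq&=\sigma\partial_t^Hv+\rho(v\cdot\nabla^H)v,\\
(\Delta^0+\Lambda)V_4-\partial_tq&=0,\\
(\Delta^0+\Lambda)V_5-\partial_sq&=0,\\
\nabla^H\cdot v+\partial_tV_4+\partial_sV_5&=0.
\end{aligned}$$

This is an analytic system in the five real variables $(Y,t,s)$, with analytic Dirichlet data. At $(Y_0,t_0,0)$, after a linear change of $Y$, its principal part is the five-dimensional Stokes system. Separating real and imaginary parts gives two copies of that system, so (Q2) applies.

At interior points and for general $h$, use the coordinates $(x',x_3-m(x',t))$. They differ from $Y$ by a time-independent map, so bounds of the form (2) persist. The coefficients are now analytic, and the interior version of the same argument applies.

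*Part (b).* Differentiate the flattened system $j$ times in $t$. At each fixed time, the result is a Stokes system for $\partial_t^j(v,q)$. Its source contains top-order spatial derivatives only of $\partial_t^{j'}(v,q)$ with $j'<j$. The other terms involve at most one spatial derivative of $\partial_t^{j'}v$, with $j'\le j+1$.

Thus, if all time derivatives of $(v,q)$ lie in $C^{\mu-1}\times C^{\mu-2}$, with $7/2\le\mu\le\kappa$, then (Q1) and induction on $j$ place them in $C^\mu\times C^{\mu-1}$. Start from (2) and iterate in $\mu$.

Under the last hypothesis of the lemma, differentiation in $Y_2$ preserves the regularity of the coefficients and the form of the boundary condition. Induction on $i$, using the same argument, proves the last assertion. ∎

### A.2 Proof of Lemma 5

The pressure is harmonic. Choose $\phi_0$ on $\Omega\cap\Pi$ with $\Delta_\Pi\phi_0=-\frac12\partial_zp|_{z=0}$, and set

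$$\phi(y,z)=\phi_0(y)+\frac12\int_0^zp(y,s)\,ds.$$

Then $\Delta\phi=0$ and $2\partial_z\phi=p$. The field $z\nabla\phi-\phi e$ is divergence-free, and its Laplacian is $\nabla p$. Therefore the field $K$ defined by (3) is harmonic and divergence-free.

On $\Pi$ we have $K_\Pi=u_\Pi=0$, and hence $\partial_z(K\cdot e)=0$. By Schwarz reflection, $K_\Pi$ is odd and $K\cdot e$ is even near $\Pi$. These identities hold throughout the intersection of $\Omega$ with its mirror image, since each component of that intersection meets $\Pi$. They define the required extension. ∎

### A.3 Proof of Theorem 2

Let $u\ne0$ be invisible. By analyticity, $u_\Pi=0$ on all of $\omega$, so Lemma 5 applies. Take a small ball centered on the upper wall where $f_+<f_-$; the opposite case is symmetric. The ball lies in the mirror image of $\Omega$ and avoids $\Pi$. Therefore

$$Z=\operatorname{curl}(K/z^2)$$

is analytic in the whole ball, and it equals $\operatorname{curl}(u/z^2)$ on the fluid side. We show that the wall is analytic near some point of this ball.

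First, $Z\not\equiv0$. Otherwise $K/z^2$ is a gradient, and (3) gives $u=z^2\nabla\chi$. Since $\nabla\chi=0$ on the wall, $\chi$ extends across it by a constant as a weak solution of $\operatorname{div}(z^2\nabla\chi)=0$. This extension is analytic and constant on an open set, so $u=0$.

Suppose $Z$ vanishes on the whole wall piece. Because $Z$ is a nonzero analytic field, some derivative of one of its components vanishes on that piece but has nonzero gradient at one of its points. The implicit function theorem shows that the wall is analytic near that point.

Otherwise, choose a wall point where $Z\ne0$, and put $\tau=\partial_\nu u$. No-slip and incompressibility give $\tau\cdot\nu=0$ and $z^2Z=\nu\times\tau$. Hence

$$\tau=z^2Z\times\nu\ne0.$$

Since $\tau$ is tangent to a graph over $\Pi$, one of its in-plane components, say $\tau_1$, is nonzero. By (3), $u_1$ satisfies the analytic elliptic equation

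$$\Delta\big((u_1-K_1)/z\big)=0.$$

On the wall, $u_1=0$ and $\nabla u_1=\tau_1\nu$. Therefore $G(x,\nabla u_1)=0$ there, where

$$G(x,\xi)=|\xi|^2-z^2(Z\times\xi)_1.$$

Moreover, $\nu\cdot\nabla_\xi G=2\tau_1-\tau_1\ne0$. By (Q3), the wall is analytic near this point. Since the ball was arbitrary, the first assertion follows.

If $f_+\equiv f_-$, enlarge $\Omega$ to a bounded mirror-symmetric $C^3$ domain whose boundary contains both graphs. Prescribe nonzero $C^3$ boundary data $g$, supported away from the graphs, with $g^*=-g$. Its total flux vanishes by symmetry. The Stokes solution satisfies $u^*=-u$, so $u_\Pi=0$ on $\Pi$. By analyticity it is nonzero in $\Omega$. ∎

### A.4 Proof of Lemma 6

*Part (a).* Suppose $\partial_\nu P=0$ on $\Sigma$, and write $\delta=x\cdot\nu$. On $\Sigma$, the pressure satisfies

$$\partial_\nu p=\partial_\nu^2(P\cdot\nu)=-\operatorname{div}_\Sigma\partial_\nu P=0.$$

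Consequently $\phi=\frac12\int_0^\delta p$, integrated in the direction $\nu$, is a harmonic polynomial vanishing on $\Sigma$. The field $P-\delta^2\nabla(\phi/\delta)$ is harmonic and has zero Cauchy data on $\Sigma$. Hence

$$P=\delta^2\nabla(\phi/\delta).$$

The condition $P_\Pi=0$ implies that $\phi/\delta$ equals a constant $c$ on $\Pi$. The harmonic polynomial $\phi-c\delta$ vanishes on both planes, so it is odd under both reflections. It is therefore invariant under an irrational rotation about their common line, and hence under all rotations about that line. Since it vanishes on $\Sigma$, it vanishes identically. This gives $P=0$, a contradiction.

*Part (b).* The planes are not perpendicular, so $e\cdot\nu\ne0$. The coordinate $z$ changes sign along the zero line of $\ell$. Choose a point $y$ on that line with $z(y)(e\cdot\nu)<0$. The ray from $y$ through its mirror image lies, apart from $y$, in the open half-space.

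Apply Lemma 5 in the intersection of the half-space with a thin cylinder around this ray. We obtain

$$S=z^2\nabla\psi+K,\qquad\psi=\phi/z,$$

with $K$ analytic in a full ball about $y$. In particular, $\psi$ is $C^1$ up to $\Sigma$ near $y$.

On the half-disc $\Sigma\cap\{\ell<0\}$ near $y$, we have $\nabla\psi=-K/z^2$. The tangential part of $K/z^2$ is thus a closed one-form on this half-disc. By analyticity it is closed on the whole disc. It follows that the Cauchy data of $\phi=z\psi$ on the half-disc extend analytically to the disc.

The Cauchy–Kovalevskaya theorem gives a harmonic function near $y$ with these extended data. By Cauchy uniqueness from the half-disc, it equals $\phi$ on the fluid side. Thus $S$ extends analytically across $\Sigma$ near $y$. Its trace $\ell_+^\kappa\tau$ is analytic there and vanishes on a half-disc, which forces $\tau=0$. ∎

### A.5 Proof of Lemma 7

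By (Q1), data on $B_\varepsilon^+$ admit a particular solution on $B_{\varepsilon/2}^+$ that vanishes on the flat boundary and obeys the scaled $H^2\times H^1$ estimate. To construct it, solve in a smooth intermediate domain after correcting the mean of $g$ outside $B_{\varepsilon/2}^+$.

The particular solution for the polynomial parts of $f$ and $g$ is smooth near the origin. Subtracting it, we may assume $f=O(\varepsilon^{\gamma-2})$ and $g=O_1(\varepsilon^{\gamma-1})$. Define

$$|(w,q)|_\varepsilon=\sum_{i\le2}\varepsilon^i\langle\nabla^iw\rangle_\varepsilon+\sum_{i\le1}\varepsilon^{i+1}\langle\nabla^iq\rangle_\varepsilon.$$

Let $\mathcal P$ be the space of polynomial solutions of the homogeneous problem with velocity degree below $\gamma$ and pressure degree below $\gamma-1$. Let $\Phi(\varepsilon)$ be the distance from $(w,q)$ to $\mathcal P$ in this norm.

At scale $\varepsilon$, subtract a best approximant and a particular solution of size $O(\varepsilon^\gamma)$. The remainder solves the homogeneous problem, and its Taylor polynomial of the specified degrees belongs to $\mathcal P$. The local estimates give, for small $\theta$,

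$$\Phi(\theta\varepsilon)\le C\theta^{\lceil\gamma\rceil}\Phi(\varepsilon)+C_\theta\varepsilon^\gamma.$$

Choose $\theta$ with $C\theta^{\lceil\gamma\rceil}\le\theta^\gamma/2$. Iteration yields $\Phi(\varepsilon)\le C\varepsilon^\gamma$.

At successive scales, the degree-$i$ velocity coefficients of the best approximants differ by $O(\varepsilon^{\gamma-i})$, and their pressure coefficients by $O(\varepsilon^{\gamma-1-i})$. All these exponents are positive. Summing the geometric series gives one element of $\mathcal P$ within $C\varepsilon^\gamma$ of $(w,q)$ at every scale. ∎

### A.6 Proof of Proposition 8

Put $w=v^1-v^2$ and $q=q^1-q^2$. Suppose that some derivative of $w$ of order at most $k$ is nonzero at the point in question.

*Stage one: choose a time and a vanishing order.* On a small interval $J$ about zero, $\Pi$ meets the ridge at a point $o(t)$ depending analytically on $t$. The contact angle $\theta(t)$ there is also analytic. Since $\theta(0)/\pi$ is irrational, $\theta(t)/\pi$ is irrational for all but countably many $t\in J$.

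Translate $Y'$ by $o'(t)$, and write $\zeta(Y_1)=\eta(Y_1)_+^\kappa$. This adds a smooth multiple of $\partial_2$ to $\partial_t^H$. By Lemma 4(b), all time derivatives of the translated flows remain bounded in $C^\kappa\times C^{\kappa-1}$ near $Y=0$.

Let $n$ be the least order of a spatial derivative of $w$ at $Y=0$ that does not vanish identically on $J$. Our assumption and the wall condition give $1\le n\le k$. Choose $t_0\in J$ at which this derivative is nonzero and $\theta(t_0)/\pi$ is irrational. Set

$$d=n+\kappa-1\in\mathbb Z+\tfrac12.$$

The difference satisfies $w=0$ on $Y_3=0$ and

$$-\Delta^Hw+\nabla^Hq=F,\qquad\nabla^H\cdot w=0, \tag{4}$$

where

$$F=-\sigma\partial_t^Hw-\rho(v^1\cdot\nabla^H)w-\rho(w\cdot\nabla^H)v^2.$$

Normalize $q(0,t)=0$. Taylor's theorem and (4) give

$$w=O_2(\varepsilon^n),\qquad F=O(\varepsilon^{n-1}),\qquad q=O_1(\varepsilon^{n-1}). \tag{5}$$

These bounds also hold pointwise. They hold for every time derivative, uniformly on a compact interval about $t_0$. In the next stage, membership in $E_l^\gamma$ is understood in the same uniform sense, for every time derivative.

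*Stage two: expand up to the first singular term.* We claim that

$$w\in E_2^d,\qquad q\in E_1^{d-1}. \tag{6}$$

We use the following product rule. Suppose $c\in C^\mu$ and $|c|\le C|Y|^\lambda$. Suppose also that $f\in E_0^\gamma$ and $f=O(\varepsilon^\alpha)$, with $\alpha\le\gamma$. Then

$$cf\in E_0^{\min(\gamma+\lambda,\ \alpha+\mu)}. \tag{7}$$

Indeed, write $f=T+R$, and let $T_c$ be the Taylor polynomial of $c$. Then $T=O(\varepsilon^\alpha)$ and

$$cf=T_cT+(c-T_c)T+cR.$$

Differentiating this identity gives the corresponding rule for $E_1$ when $\mu>1$ and $\lambda\le1$.

Freeze the principal coefficients of (4) at $Y=0$, obtaining an operator $L_t$. It is the Stokes operator in linear coordinates depending smoothly on $t$, so Lemma 7 applies to it uniformly. We have $L_t(w,q)=(f,g)$, where, schematically,

$$f=c_2\nabla^2w+c_2\nabla q+c_1\nabla w+c_0w-\sigma\partial_tw,\qquad g=c_2\nabla w.$$

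The coefficients denoted $c_2$ lie in $C^{\kappa-1}$ and vanish at $Y=0$, while $c_1,c_0\in C^{\kappa-2}$. Their time derivatives have the same properties.

Suppose $w\in E_2^\gamma$ and $q\in E_1^{\gamma-1}$ for a half-integer $\gamma$ with $\kappa\le\gamma<d$. Equations (5) and (7) give

$$f\in E_0^{\gamma-1},\qquad g\in E_1^\gamma.$$

Here we used $n+\kappa-3=d-2\ge\gamma-1$. Lemma 7 therefore improves $\gamma$ to $\gamma+1$ for $(w,q)$.

The same improvement holds for time derivatives, by induction on $j$ in

$$L_t\partial_t^j(w,q)=\partial_t^j(f,g)-\sum_{i<j}\binom ji(\partial_t^{j-i}L_t)\,\partial_t^i(w,q).$$

Hölder regularity supplies the starting value $\gamma=\kappa$, so (6) follows. The first-order coefficients in $F$ and the factor $\nabla^Hv^2$ all lie in $C^{\kappa-1}$. One more application of (7) gives $F\in E_0^{d-1}$.

*Stage three: separate the smooth part.* Fix $t=t_0$, and place the physical origin at $o(t_0)$. Then $A(0)=0$ and

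$$Y(x)=Y^0(x)-\zeta(x_1)e_3,\qquad Y^0(x)=(x',x_3-A(x')).$$

Let $Y^1$ be the linear part of $Y^0$, and let $\Sigma$ be the tangent plane to the wall.

Write $w=T+R$ as in (6). The lowest homogeneous part $T_n$ of $T$ is nonzero. Put $P=T_n\circ Y^1$. Rescaling (4) at order $n$ and using (5) shows that $\Delta P$ is a gradient and $\operatorname{div}P=0$. Also, $P=0$ on $\Sigma$ and $P_\Pi=0$ on $\Pi$. Lemma 6(a) gives

$$\partial_3P\not\equiv0\quad\text{on }\Sigma, \tag{8}$$

because $e_3$ is transversal to $\Sigma$.

Decompose the physical velocity difference as

$$w\circ Y=U_0+U_1,\qquad U_0=T\circ Y^0.$$

The field $U_0$ is smooth, and

$$U_1=R\circ Y-\zeta(x_1)\int_0^1\partial_3T\big(Y^0-s\zeta e_3\big)\,ds=O_2(\varepsilon^d). \tag{9}$$

In the same way, (5) and the expansions of stage two give

$$q\circ Y=p_0+p_1,\qquad p_1=O_1(\varepsilon^{d-1}),\qquad F\circ Y=F_0+O(\varepsilon^{d-1}),$$

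with $p_0,F_0$ smooth. Averages here are taken over the fluid part of each ball.

A smooth function that is $O(\varepsilon^\gamma)$ on an open cone, with $\gamma$ a half-integer, is $O(\varepsilon^{\gamma+1/2})$, since its Taylor terms of degree below $\gamma$ vanish. Apply this observation to four smooth functions:

- $-\Delta U_0+\nabla p_0-F_0$, which is $O(\varepsilon^{d-2})$ by (4);
- $\operatorname{div}U_0=-\operatorname{div}U_1$, which is $O(\varepsilon^{d-1})$;
- $(U_0)_\Pi=-(U_1)_\Pi$ on the fluid part of $\Pi$, which is $O(\varepsilon^d)$;
- $T(Y',0)=-R(Y',0)$, which is $O(\varepsilon^d)$.

The last two bounds are pointwise, by the scaled Sobolev inequality. We obtain

$$\begin{aligned}
-\Delta U_1+\nabla p_1&=O(\varepsilon^{d-3/2}),&\operatorname{div}U_1&=O(\varepsilon^{d-1/2}),\\
(U_1)_\Pi\big|_\Pi&=O(|x|^{d+1/2}),&R(Y',0)&=O(|Y'|^{d+1/2}).
\end{aligned} \tag{10}$$

*Stage four: blow up the singular part.* The functions $\varepsilon^{-d}R(\varepsilon\,\cdot)$ are bounded in $H^2$ on each fixed half-ball. Along a subsequence, they converge locally uniformly on the closed half-space to a function $R_\infty$. By (10), $R_\infty$ vanishes on the boundary.

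By (9), $\varepsilon^{-d}U_1(\varepsilon x)$ converges to

$$S(x)=R_\infty(Y^1x)-\zeta(x_1)\,\partial_3P(x).$$

Along a further subsequence, the pressures $\varepsilon^{1-d}p_1(\varepsilon x)$ converge weakly in $H^1_{\mathrm{loc}}$. Equation (10) shows that $S$ is a Stokes flow in the tangent half-space, with $S_\Pi=0$ on $\Pi$. Its boundary values are

$$S=-\eta(x_1)_+^\kappa\,\partial_3P\quad\text{on }\Sigma.$$

The line $\Sigma\cap\{x_1=0\}$ is tangent to the ridge, so it is not contained in $\Pi$. Lemma 6(b) now contradicts (8). ∎

### A.7 Proof of Theorem 1

*Stage one: normalize the failures.* Fix a rational $r\in(0,1)$ and an integer $N\ge1$. For $|a'|\le1-r$ and a unit vector $e$, let $\Pi(h,a',e)$ be the plane through $(a',H(a',0))$ with normal $e$.

Call $(h,a',e)$ **ambiguous** if two $(r,N)$-flows at $a'$ have the same in-plane velocity on this plane throughout their domain, while

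$$\sup_{B_{r/2}^+(a')\times[-r/2,r/2]}|v^1-v^2|\ge1/N. \tag{11}$$

We call such flows a witnessing pair.

Lemma 4(b) and the Arzelà–Ascoli theorem give the following compactness property. Suppose ambiguous triples converge, with their shapes converging uniformly and bounded in $C^\kappa$. Then the limit is ambiguous, and a subsequence of witnessing pairs converges to a witnessing pair. The velocities converge with all derivatives of order at most $k$ on the closure of the set in (11), after translating the centers. The data condition passes to the limit by uniform convergence at interior points.

We claim that every transversal triple $(h_*,a_*',e_*)$ has a neighborhood $\mathcal U\times\mathcal V$, with $\mathcal U$ open and $\mathcal V$ compact, such that

$$\mathcal B=\{h\in\mathcal U:\ (h,a',e)\text{ is ambiguous for some }(a',e)\in\mathcal V\}$$

is nowhere dense.

This claim proves the theorem. For each $(r,N)$, countably many such neighborhoods cover the transversal triples, by second countability. Let $\mathcal G$ be the complement of all the resulting sets $\mathcal B$.

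If $h\in\mathcal G$ and two flows agree on an observation patch, analyticity extends the agreement of their in-plane velocities to the whole component. For a small rational $r$, both are $(r,N)$-flows with the same data for all large $N$. Since (11) must fail for all these $N$, the velocities agree on an open subset of $Q$. They therefore agree throughout $Q$, and (1) gives equality of the pressure gradients.

*Stage two: arrange an irrational angle for every nearby plane.* Let $\nu$ be the wall normal at $a_*$. Since $e_*$ is not parallel to $\nu$, there is a tangent vector $X$ with

$$e_*\cdot X\ne0,\qquad e_*\cdot(X\times\nu)\ne0. \tag{12}$$

Rotate $x'$ so that $X$ is tangent to a wall curve on which $x_1$ is constant. Choose four distinct numbers $c_1,\dots,c_4$ close to $a_{*,1}$.

By the implicit function theorem, there are open neighborhoods $\mathcal U$ of $h_*$ and $\mathcal W$ of the oriented plane $\Pi(h_*,a_*',e_*)$ with the following property. For $h\in\mathcal U$ and $\Pi\in\mathcal W$, the wall curve $\{x_1=c_l\}$ at $t=0$ meets $\Pi$ at a point $o_l$ depending smoothly on $\Pi$. This point satisfies $|o_l'-a_*'|<r/4$, and the inequalities corresponding to (12) hold there. Shrink $\mathcal U$ and choose $\mathcal V$ so that $|a'-a_*'|<r/4$ and $\Pi(h,a',e)\in\mathcal W$ throughout $\mathcal U\times\mathcal V$.

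The set $\mathcal B$ is closed in $\mathcal U$ by compactness. Suppose it contains a nonempty open set $\mathcal O$, and choose a polynomial $h\in\mathcal O$. Take polynomials $g_l(x_1)$ with $g_l(c_j)=0$ and $g_l'(c_j)=\delta_{lj}$. Consider the shapes

$$h+\sum_{l=1}^4s_lg_l,\qquad s\in\mathbb R^4\text{ small}.$$

The four wall curves do not move. The normal at $o_l$ depends on $s$ only through $s_l$, and it rotates about the tangent to the curve with nonzero speed. If $\theta_l$ is the contact angle at $o_l$, the second inequality in (12) shows that

$$(\Pi,s)\longmapsto(\cos\theta_1,\dots,\cos\theta_4)$$

is a submersion. The space of planes has dimension three, so each fiber is three-dimensional and projects to a null set of $s\in\mathbb R^4$.

Discard these null sets for the countably many values in $(\cos\pi\mathbb Q)^4$. We obtain a polynomial $h_0\in\mathcal O$ such that, for every $\Pi\in\mathcal W$, at least one $\theta_l$ is an irrational multiple of $\pi$.

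*Stage three: bound the vanishing order over the analytic wall.* Consider all witnessing pairs for $(h_0,a',e)$ with $(a',e)\in\mathcal V$. By Lemma 4(a) and (11), each difference $w$ is analytic up to the wall and is not identically zero. It therefore vanishes to finite order at every point

$$Y=(Y',0),\qquad|Y'-a'|\le r/2,\qquad t=0.$$

These orders have a common bound $n_0$. Otherwise, compactness in every $C^k$ would produce a witnessing pair whose difference vanishes to infinite order at such a point.

*Stage four: add four ridges.* Choose $k\ge\max(n_0,3)$ so large that $\mathcal O$ contains all smooth shapes in some $C^k$-ball about $h_0$. Let $\chi$ be a smooth cutoff equal to one near zero, supported so that the four translates below have disjoint supports. Set

$$h_\eta=h_0+\eta\sum_{l=1}^4\chi(x_1-c_l)\,(x_1-c_l)_+^\kappa.$$

For small $\eta>0$, mollifying the added term gives shapes in $\mathcal O$ that are bounded in $C^\kappa$ and converge to $h_\eta$. By compactness, $(h_\eta,a_\eta',e_\eta)$ is ambiguous for some $(a_\eta',e_\eta)\in\mathcal V$. Its plane belongs to $\mathcal W$ when $\eta$ is small, because $\mathcal V$ is compact and $\mathcal W$ is open.

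The four curves, and the wall normals along them, are the same for $h_\eta$ as for $h_0$. Hence this plane crosses at least one ridge transversally at an irrational contact angle. By Proposition 8, all derivatives of the witnessing difference of order at most $k$ vanish at that crossing, which satisfies $|o_l'-a_\eta'|<r/2$.

Let $\eta\to0$. Compactness gives a witnessing pair for $h_0$ whose difference has the same vanishing property. This contradicts $k\ge n_0$ and proves the claim. ∎

### A.8 Proof of Corollary 3

By the assumed bounds and a diagonal argument, every subsequence has a further subsequence converging locally in $C^2\times C^1$ in space, together with its time derivatives. The convergence holds up to the wall near $(a,0)$ in flattened coordinates.

The limit retains the bounds and solves (1) and the wall condition. By the interior argument in Lemma 4(a), it is a flow in $Q$. Its in-plane velocity agrees with that of $u$ on the observation patch, so Theorem 1 identifies its velocity and pressure gradient with $u$ and $\nabla p$. Every subsequential limit is therefore the same, which proves convergence of the whole sequence. Convergence of the velocity gradients up to the wall gives the assertion about shear stress. ∎
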